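# Sharp Thresholds for Greedy Convex and Conic Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy algorithm that approximates a convex or conic hull by repeatedly adding an exactly farthest input point. If $k$ input points approximate the convex hull to within an $\varepsilon$-fraction of its diameter, the algorithm is known to reach error $8\varepsilon^{1/3}+\varepsilon$ with $O(k/\varepsilon^{2/3})$ points. We show that both exponents are tight, and we find the best constant. For small $\varepsilon$, large $k$, and unrestricted dimension, there is a sharp threshold at error $\delta=(\varepsilon/4)^{1/3}$. A fixed factor above it, the worst-case number of selected points is $\Theta(k/\delta^2)$. A fixed factor below it, the number is $\Omega(k^2)$. More generally, it is $k^{\Theta(1+\varepsilon/\delta^3)}$ for all small $\delta\ge2\varepsilon$. For cones of angular diameter at most $\pi/2-\gamma$, projected along an input ray, the threshold becomes $\Theta(\varepsilon^{1/3}\gamma^{-4/3})$ when $\gamma$ is small and $\varepsilon\le\gamma^4$. In particular, the constant in the published conic guarantee must depend on $\gamma$. Our lower bounds hold for every starting point and every way of breaking ties.

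## 1 Introduction

A nonnegative factorization $X\approx BC$ is easiest to interpret when the columns of $B$ come from $X$. Geometrically, one wants a few data points whose conic hull is close to that of the whole data set. A natural method is to keep adding the point that is currently represented worst. Blum et al. [2016] analyzed this method for convex hulls. They showed that if some $k$ points have relative error $\varepsilon$, then $O(k/\varepsilon^{2/3})$ greedy points have relative error $8\varepsilon^{1/3}+\varepsilon$, regardless of the dimension. Van Buskirk et al. [2017] carried the method to cones by gnomonic projection, and stated the same guarantee when the angular diameter is at most $\pi/2-\gamma$ for a constant $\gamma>0$.

The cube root is a substantial loss, and one might hope to remove it by a better analysis, or by running the algorithm somewhat longer. The lower bounds we know of do not rule this out. The d-SUM-hardness results of Van Buskirk et al. [2017] concern exact optimization, the bounds of Blum et al. [2018] concern streaming, and those of Mirrokni et al. [2017] concern the sparse representation of a single point. The closest result is due to Daskalakis et al. [2016], who studied the planar version of the method, known as the Chord algorithm. It reaches error $\varepsilon$ itself while losing a factor $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ in size, so no cube root appears in the plane.

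Here we show that in high dimensions the cube root belongs to the algorithm. The number of points needed to reach error $\delta$ is governed by the ratio $\varepsilon/\delta^3$. For small $\delta$, the worst case is linear in $k$ when this ratio is a constant below $4$, and at least quadratic when it is a constant above $4$. Thus the constant $8$ can be lowered to anything above $4^{-1/3}\approx0.63$, and to nothing below it. Beyond the threshold, the exponent of $k$ grows in proportion to $\varepsilon/\delta^3$. For example, for fixed $C\ge2$, small $\varepsilon$, and large $k$, reaching error $C\varepsilon$ takes $k^{\Theta(1/\varepsilon^2)}$ points in the worst case. A second construction shows that the factor $1/\varepsilon^{2/3}$ in the size is also necessary.

Finally, we determine the cost of the gnomonic projection. When its normal is an input ray, as in the analysis of Van Buskirk et al. [2017], the error attainable with linearly many points grows as $\gamma^{-4/3}$. Their Theorem 3.6 is therefore incorrect with the constant as stated, although its $O(\varepsilon^{1/3})$ form holds for each fixed $\gamma$. All of our lower bounds are unconditional, and they concern the greedy algorithm rather than arbitrary algorithms.

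## 2 Preliminaries

Let $P\subset\mathbb R^m$ be finite, with diameter $\Delta>0$. We write $\mathsf{Convex}(P)$ and $\mathsf{Conic}(P)$ for its hulls, $\phi_P$ for its angular diameter, $\mathsf d$ for Euclidean distance, and $\mathsf{proj}(x,K)$ for the point of a closed convex set $K$ nearest to $x$.

**Definition 2.1.** A subset $X\subseteq P$ is an *$\varepsilon$-approximation* to $\mathsf{Convex}(P)$ if every point of $P$, and hence of $\mathsf{Convex}(P)$, is within distance $\varepsilon\Delta$ of $\mathsf{Convex}(X)$. It is an *$\varepsilon$-approximation* to $\mathsf{Conic}(P)$ if every ray of $\mathsf{Conic}(P)$ is within angle $\varepsilon\phi_P$ of $\mathsf{Conic}(X)$.

We work with convex hulls until Section 5.

**Definition 2.2.** A *run* of the greedy algorithm starts from any $p_1\in P$. In round $t\ge2$ it has the hull $K_t=\mathsf{Convex}(p_1,\dots,p_{t-1})$, and it selects any $p_t\in P$ at maximum distance $r_t$ from $K_t$, stopping if $r_t=0$. Let $N(\delta)$ be the length of the shortest prefix of the run that is a $\delta$-approximation. Let $G(k,\varepsilon,\delta)$ be the supremum of $N(\delta)$ over all runs on all sets, in any dimension, that have an $\varepsilon$-approximation of size at most $k$.

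The distances $r_t$ are nonincreasing, so $N(\delta)=1+|\{t:r_t>\delta\Delta\}|$. The *normal* of round $t$ is the unit vector $u_t=(p_t-\mathsf{proj}(p_t,K_t))/r_t$.

**Observation 2.3.** *We have $\langle p_t-x,u_t\rangle\ge r_t$ for $x\in K_t$, and $\langle p_t-x,u_t\rangle\ge0$ for $x\in P$.* The first inequality is the supporting hyperplane property of the projection. A point violating the second would be farther from $K_t$ than $p_t$ is.

## 3 The Threshold of the Greedy Algorithm

Our main result is the following.

**Theorem 3.1.** *Let $\varepsilon,\delta>0$ and $k\ge\delta^{-5}$.*

*(i) Fix $\tau<4$. If $\varepsilon\le\tau\delta^3$ and $\delta$ is sufficiently small in terms of $\tau$, then $G(k,\varepsilon,\delta)=\Theta_\tau(k/\delta^2)$.*

*(ii) Fix $\tau>4$. If $\varepsilon=\tau\delta^3$ and $\delta$ is sufficiently small in terms of $\tau$, then $G(k,\varepsilon,\delta)\ge k^2/288$. If also $\tau<3+2\sqrt2$, then $G(k,\varepsilon,\delta)=O_\tau(k^2/\delta^2)$.*

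*(iii) If $2\varepsilon\le\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant, then $G(k,\varepsilon,\delta)=k^{\Theta(1+\varepsilon/\delta^3)}$.*

*Each lower bound holds for every run on a suitable input of dimension $O(k)$.*

We prove the upper bounds in this section and the lower bounds in Section 4.

### 3.1 Points and Normals

If two rounds select nearby points, then their normals must be far apart. We need an averaged form of this fact with the right constant. For two independent random rounds, the first inequality of Observation 2.3 applies only about half the time, which would lose a factor of two. The next lemma avoids that loss. It is a quantitative relative of the stability of Hilbert space [Krivine and Maurey, 1981].

**Lemma 3.2 (Proof in Appendix A).** *Let $t$ be a random round with distribution $\pi$, supported on rounds with $r_t\ge r>0$, and let $c(\pi)=\sum_t\pi(t)^2$. For all fixed vectors $x,v$ and all $\kappa>0$,*
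$$\sqrt{\mathbb E\|p_t-x\|^2\cdot\mathbb E\|u_t-v\|^2}\ \ge\ r\left(1-\kappa-\sqrt{c(\pi)/\kappa}\right).$$

### 3.2 Bounding the Number of Rounds

We show that a few points of the optimal solution predict both $p_t$ and $u_t$, so that Lemma 3.2 limits the number of rounds. Comparing $u_t$ with the normal of an optimal point is the idea of Blum et al. [2016]. To predict $p_t$ we sample from a convex combination, as in Maurey's method [Pisier, 1981], and use the constant-risk estimator of Hodges and Lehmann [1950].

**Theorem 3.3.** *Let $0<\varepsilon\le1/4$, let $\delta,\eta\in(0,1]$, and let $j\ge1$ be an integer. If*
$$\delta^3\ge(1+\eta)\,\varepsilon\left(\frac1{1+\sqrt j}+\sqrt2\,\varepsilon\right)^2,$$
*then $G(k,\varepsilon,\delta)=O\big(k^j/(\eta^4\delta^2)\big)$, with an absolute implied constant.*

*Proof:* Scale so that $\Delta=1$, and let $X$ be an $\varepsilon$-approximation of size at most $k$. Put $\kappa=\eta/11$ and $a=1/(1+\sqrt j)+\sqrt2\varepsilon\le1$. Fix $r\in[\delta,1]$, and let
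$$r'=r+\kappa r^3,\qquad I=\{t:r<r_t\le r'\}.$$
We claim that $|I|<k^j/\kappa^3$. Suppose otherwise.

For each $t\in I$, fix a distribution $\lambda_t$ on $X$ whose mean $x_t$ satisfies $\|p_t-x_t\|\le\varepsilon$. Choose $t\in I$ uniformly, then choose $o_1,\dots,o_j$ independently from $\lambda_t$. Write $\omega=(o_1,\dots,o_j)$.

First we predict the normal. Let $K=K_{\min I}$ and $v(o)=(o-\mathsf{proj}(o,K))/r'$, so that $\|v(o)\|\le1$. Given $t$, the mean of $\mathsf{proj}(o_1,K)$ lies in $K\subseteq K_t$. Observation 2.3 therefore gives $\mathbb E[\langle v(o_1),u_t\rangle\mid t]\ge(r-\varepsilon)/r'$. Hence
$$\mathbb E\|u_t-v(o_1)\|^2\le2-\frac{2(r-\varepsilon)}{r'}\le\frac{2(\varepsilon+\kappa r^3)}r.\tag{1}$$

Next we predict the point. Translate so that $\mathbb Eo_1=0$. If $o'$ is an independent copy of $o_1$, then $\mathbb E\|o_1\|^2=\frac12\mathbb E\|o_1-o'\|^2\le\frac12$. Let $\hat x=(o_1+\dots+o_j)/(j+\sqrt j)$. Splitting the error into bias and variance,
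$$\mathbb E\big[\|x_t-\hat x\|^2\mid t\big]=\frac{\|x_t\|^2+\mathbb E[\|o_1-x_t\|^2\mid t]}{(1+\sqrt j)^2}=\frac{\mathbb E[\|o_1\|^2\mid t]}{(1+\sqrt j)^2}.$$
By the triangle inequality in $L^2$,
$$\mathbb E\|p_t-\hat x\|^2\le a^2/2.\tag{2}$$

Let $\pi_\omega$ be the distribution of $t$ given $\omega$. Each of its atoms is at most $1/(|I|\Pr[\omega])$, and so is $c(\pi_\omega)$. Since $\omega$ takes at most $k^j$ values, $\mathbb E\,c(\pi_\omega)\le k^j/|I|\le\kappa^3$. Apply Lemma 3.2 to $\pi_\omega$ with $x=\hat x$ and $v=v(o_1)$, and average over $\omega$. The Cauchy–Schwarz and Jensen inequalities, together with (1) and (2), give
$$(1-2\kappa)r\le a\sqrt{(\varepsilon+\kappa r^3)/r}.$$
Squaring and using $a\le1$, we get $(1-5\kappa)r^3\le a^2\varepsilon\le r^3/(1+\eta)$. This is impossible, because $(1-5\eta/11)(1+\eta)>1$. The claim follows.

Replacing $r$ by $r'$ decreases $r^{-2}$ by at least $\kappa$, since $1-(1+x)^{-2}\ge x$ for $0\le x\le1/11$. Thus at most $1/(\kappa\delta^2)$ intervals $(r,r']$ cover $(\delta,1]$, and $N(\delta)\le1+k^j/(\kappa^4\delta^2)$. ∎

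For instance, taking $j=1$ and $\eta=1/3$ shows that $O(k/\varepsilon^{2/3})$ greedy points reach error $\varepsilon^{1/3}$, for every $\varepsilon\le1/4$.

## 4 Lower Bounds for the Greedy Algorithm

Both constructions contain a small set of *anchors*, which the algorithm ought to select, and many *decoys*, which lie near averages of anchors. We arrange for it to select all the decoys first. The tool is a way of placing chosen points in the current hull.

The *twins* of a center $b$ with radius $\rho$ are the two points $b\pm\rho g_b$. Here $g_b$ is a new unit vector, orthogonal to $b$ and to all other input points. Once both twins are selected, $b$ lies in the current hull $K$. If, say, $b+\rho g_b$ is unselected, then $\langle y,g_b\rangle\le0$ for all $y\in K$. Consequently every unselected twin $p$ satisfies
$$\mathsf d(p,K)^2\ge\mathsf d(b,K)^2+\rho^2.\tag{3}$$

**Lemma 4.1.** *Suppose $P$ contains twins of radius $\rho$ for every center in $B$, and $\rho^2>2\Delta h+h^2$. While one of these twins is unselected, no round $t\ge2$ selects a point within distance $h$ of $\mathsf{Convex}(B)$.*

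*Proof:* Let $D=\max_{b\in B}\mathsf d(b,K)\le\Delta$. Some center attaining this maximum has an unselected twin, since centers with both twins selected lie in $K$. By (3), that twin is at distance at least $\sqrt{D^2+\rho^2}>D+h$ from $K$. By convexity, every point within $h$ of $\mathsf{Convex}(B)$ is within $D+h$ of $K$. ∎

### 4.1 Below the Threshold

Fix integers $s>j\ge1$ and a family $\mathcal T$ of $s$-subsets of $[n]$, any two of which share at most $j$ elements. For $0<r\le10^{-3}$, put
$$\tau_{s,j}=\frac{(s-1)s^2}{(s-j)^2},\qquad \alpha=\frac{rs}{s-j},\qquad w=(s-1)\alpha^2=\tau_{s,j}r^2,\qquad \xi=\frac{rw(1+w)}2.$$
Assume $w\le1/4$, so that $s\alpha^2\le1/2$. Let $e_0,\dots,e_n$ be orthonormal, and for $T\in\mathcal T$ define the unit vector
$$u_T=\sqrt{1-s\alpha^2}\,e_0+\alpha\sum_{a\in T}e_a.$$

**Definition 4.2.** The set $P$ consists of the following points.

> *Twins:* those of $e_1,\dots,e_n$, with radius $\rho=4\sqrt r$.
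>
> *Anchors:* $o_a=e_a+r\big(\sqrt{1-s\alpha^2}\,e_0+\alpha e_a\big)/\sqrt{1-w}$, for $a\in[n]$.
>
> *Decoys:* $p_T=m_T+\xi u_T$ for $T\in\mathcal T$, where $m_T=\frac1s\sum_{a\in T}o_a$.

Note that $\|o_a-e_a\|=r$. The anchors and decoys are within $2r$ of $\mathsf{Convex}(e_1,\dots,e_n)$, and
$$\sqrt2\le\Delta\le\sqrt2+8\sqrt r\le2.$$
Thus Lemma 4.1 applies with $h=2r$. Moreover, the $3n$ twins and anchors form a $(\xi/\sqrt2)$-approximation.

Call $T$ *good* if the starting point is not an anchor $o_a$ with $a\in T$.

**Lemma 4.3.** *In every run, some point is at distance greater than $r$ from the current hull until all decoys of good sets have been selected.*

*Proof:* Fix $T$ and consider inner products with $u_T$. A twin has value at most $\alpha$. An anchor $o_a$ has value $\alpha+r\sqrt{1-w}$ if $a\in T$, and value less than $r\sqrt{1-w}\le\alpha$ otherwise. For $T'\ne T$, at least $s-j$ elements of $T'$ lie outside $T$, so
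$$\langle p_T-p_{T'},u_T\rangle\ge\langle m_T-m_{T'},u_T\rangle>\alpha(s-j)/s=r.\tag{4}$$
Since $1-\sqrt{1-w}<w/(2-w)\le w(1+w)/2$, we also have
$$\langle p_T,u_T\rangle=\alpha+r\sqrt{1-w}+\xi>\alpha+r.\tag{5}$$
Hence $p_T$ is at distance greater than $r$ from the hull of all other points, excluding the anchors indexed by $T$.

Suppose inductively that no anchor has been selected after the starting point, and that some good decoy is unselected. That decoy is at distance greater than $r$ from the current hull. If a twin is unselected, Lemma 4.1 shows that the next point is not an anchor. Otherwise all anchors are within $r$ of the hull, and again the next point is not an anchor. ∎

**Theorem 4.4.** *There are absolute constants $c,C>0$ for which the following holds. Let $s>j\ge1$ and $k\ge6s^2$. Suppose that $\delta\le c$, $\tau_{s,j}\delta^2\le c$, and*
$$\varepsilon\ge\tau_{s,j}\delta^3\big(1+C\sqrt\delta+C\tau_{s,j}\delta^2\big).$$
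*Then there is a set with an $\varepsilon$-approximation of size at most $k$ on which every run has $N(\delta)\ge\frac12\big(k/(6s)\big)^{j+1}$.*

*Proof:* By Bertrand's postulate there is a prime $\ell\in[k/(6s),k/(3s)]$, and $\ell\ge s$. Let $n=s\ell$. Following the standard construction of Kautz and Singleton [1964], let $\mathcal T$ consist of the graphs of the polynomials of degree at most $j$ over $\mathbb F_\ell$, restricted to $s$ fixed arguments. There are $\ell^{j+1}$ graphs, any two share at most $j$ elements, and each element lies in $\ell^j$ of them. So at least $\ell^{j+1}/2$ are good.

Choose $r>0$ with $r=\delta(\sqrt2+8\sqrt r)$. Then $r=\sqrt2\,\delta(1+O(\sqrt\delta))$, and for small $c$ we have $r\le10^{-3}$ and $w\le1/4$. Also $r\ge\delta\Delta$, and for large $C$,
$$\xi/\sqrt2=\tau_{s,j}(r/\sqrt2)^3(1+w)\le\varepsilon.$$
As $3n\le k$, Lemma 4.3 completes the proof. ∎

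In particular $\tau_{2,1}=4$, which matches the case $j=1$ of Theorem 3.3.

### 4.2 Above the Threshold

To force $\Omega(k/\delta^2)$ rounds, we use $\Theta(1/\delta^2)$ stages. In each stage the anchors are paired so that partners have the same normal to the current hull. An arbitrarily small displacement then makes their midpoint more attractive than either one. Between stages, twins of carefully chosen radii enter the hull and change the pairing.

Let $h>0$ be sufficiently small, let $0<\mu\le h/2$, and put
$$\beta=4h^2,\qquad\sigma=2^{10}h^3,\qquad n=\lfloor h/(20\sigma)\rfloor=\Theta(h^{-2}).$$
For $z\in[n]$, let $y_z=h-z\sigma$ and $R_z=\sqrt{y_z^2+3\beta^2}$. Partition the edges of the complete bipartite graph on $n+n$ vertices into perfect matchings $M_1,\dots,M_n$. Take orthonormal vectors $e_0$, $e_a$ for each vertex $a$, and $f_1,\dots,f_\ell$, where $\ell\ge n$.

**Definition 4.5.** The set $Q$ consists of the anchors $o_{i,a}=(1-\beta)f_i+e_a$ and, for each stage $z\in[n]$, the following points.

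> *Twins* of $F_{z,i}=2(1-2\beta)f_i-y_ze_0$, for $i\in[\ell]$.
>
> *Twins* of $E_{z,a}=2e_a-2\beta(e_a+e_b)-y_ze_0$, for each vertex $a$, where $ab\in M_z$.
>
> *Decoys* $p_{i,ab}=\frac12(o_{i,a}+o_{i,b})+\mu e_0$, for $i\in[\ell]$ and $ab\in M_z$.

Twins of stage $1$ have radius $6\sqrt h$. For $z\ge2$, the two kinds of twins have squared radii
$$\rho_{F,z}^2=R_{z-1}^2-h^4/2,\qquad\rho_{E,z}^2=(R_{z-1}^2+R_z^2)/2.$$
The input $P$ is the union of two copies of $Q$ in orthogonal subspaces.

All points have norm at most $3$, and $1\le\Delta\le6$.

**Lemma 4.6 (Proof in Appendix B).** *In any run, consider the copy of $Q$ that does not contain the starting point. Until all of its decoys have been selected, some point is at distance greater than $h/2$ from the current hull.*

**Theorem 4.7.** *For all sufficiently small $\delta$, all $k\ge\delta^{-4}$, and every $\varepsilon>0$, there is a set with an $\varepsilon$-approximation of size at most $k$ on which every run has $N(\delta)=\Omega(k/\delta^2)$.*

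*Proof:* Take $h=12\delta$, $\mu=\min(\varepsilon,h/2)$, and $\ell=\lfloor k/(16n)\rfloor\ge n$. The points other than decoys form an $\varepsilon$-approximation of size $2(4n\ell+4n^2)\le k$. Since $h/2\ge\delta\Delta$, Lemma 4.6 gives $N(\delta)\ge\ell n^2=\Omega(k/\delta^2)$. ∎

*Proof of Theorem 3.1:* Part (i) follows from Theorem 3.3 with $j=1$ and Theorem 4.7. Part (ii) follows from Theorem 4.4 with $(s,j)=(2,1)$ and Theorem 3.3 with $j=2$, as $(1+\sqrt2)^2=3+2\sqrt2$.

For (iii), let $\tau=\varepsilon/\delta^3\le\delta^{-2}$. Since $\delta\ge2\varepsilon$, we have $\sqrt{2\tau}\,\varepsilon\le1/2$. So Theorem 3.3 applies with $j=\lceil9\tau\rceil$ and $\eta=1/3$, and gives $G\le k^{9\tau+2}$.

For the lower bound, let $j=\lfloor c'\tau\rfloor$ for a small absolute constant $c'$. If $j=0$, use Theorem 4.7. Otherwise take $s=3j$. Then $\tau_{s,j}<7j\le7c'\tau$, so Theorem 4.4 applies. As $k\ge\delta^{-5}$, it gives
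$$G\ge\tfrac12\big(k/(18j)\big)^{j+1}\ge k^{(j+1)/2}.$$
Both constructions use $O(k)$ coordinates. ∎

## 5 Conic Hulls and the Angular Gap

Given a unit normal $q$, gnomonic projection represents the ray through $q+y$ by the point $y\in q^\perp$. It takes conic hulls to convex hulls. The *conic greedy algorithm* [Van Buskirk et al., 2017, Algorithm 1] runs the algorithm of Definition 2.2 on the projected points.

**Observation 5.1.** *If $y,y'\in q^\perp$ have norm at most $\tan\psi$, then*
$$\cos^2\psi\cdot\|y-y'\|\le\mathsf{angle}(q+y,q+y')\le\|y-y'\|.$$
Indeed, the map $y\mapsto(q+y)/\|q+y\|$ takes segments to shortest great circle arcs, and the singular values of its derivative lie between $1/(1+\|y\|^2)$ and $1$.

**Corollary 5.2.** *The lower bounds of Theorem 3.1 also hold for the conic greedy algorithm, on strictly positive inputs of arbitrarily small angular diameter, with $q$ an input ray.*

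*Proof:* Take the convex example for a slightly smaller $\varepsilon$ and a slightly larger $\delta$. Move one of its points to the origin, shrink it, and place it in $q^\perp$, where $q$ is proportional to the all-ones vector. The resulting rays are positive, and by Observation 5.1 the distortion tends to $1$ as the example shrinks. ∎

For wide cones the distortion raises the threshold.

**Theorem 5.3.** *Suppose that $\phi_P\le\pi/2-\gamma$, that $\mathsf{Conic}(P)$ has an $\varepsilon$-approximation of size at most $k$ with $0<\varepsilon\le1$, and that the normal $q$ is an input ray.*

*(i) Every run reaches angular error $4\varepsilon^{1/3}(\sin\gamma)^{-4/3}\phi_P$ with $O(k/\varepsilon^{2/3})$ points.*

*(ii) If $\gamma\le1/250$, $\varepsilon\le\gamma^4$, and $k\ge24$, then there are such $P$ and $q$, with $P$ nonnegative, for which every run needs $\Omega(k^2)$ points to reach angular error $\frac1{64}\varepsilon^{1/3}\gamma^{-4/3}\phi_P$.*

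*The implied constants are absolute.*

*Proof of (i):* Write $\phi=\phi_P$. The projected points have norm at most $\tan\phi$, so their diameter satisfies $\Delta\le2\phi/\cos\phi$. By Observation 5.1, they have an $\varepsilon'$-approximation of size at most $k$, where
$$\varepsilon'=\frac{\varepsilon\phi}{\Delta\cos^2\phi}\ge\frac\varepsilon2.$$
The run reaches distance $2(\varepsilon')^{1/3}\Delta$ with $O(k/\varepsilon^{2/3})$ points. This follows from Theorem 3.3 if $\varepsilon'\le1/4$, and one point suffices otherwise. Angles are at most projected distances, and $2(\varepsilon')^{1/3}\Delta\le4\varepsilon^{1/3}\phi/\cos^{4/3}\phi$. Finally, $\cos\phi\ge\sin\gamma$. ∎

For (ii), we place the decoys far from $q$ and displace them radially, which is the direction the projection stretches most. While the algorithm collects them, it neglects a ray close to $q$.

*Proof of (ii):* Let $D=1/(4\gamma)$ and $r=\frac14(\varepsilon/\gamma)^{1/3}$. Then $r\le10^{-3}$ and $Dr\le1/16$. Take Definition 4.2 with $s=2$, $j=1$, $n=\lfloor k/3\rfloor-1$, and $\mathcal T$ the family of all pairs. Make two changes:

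> Replace the decoys by $p_T=m_T+\zeta(m_T+e_0)$, where $\zeta=8r^3$.
>
> Add $x_0=-e_0$ and $x_i=-e_0+\frac r2e_i^*$ for $i=1,2$, where $e_1^*,e_2^*$ are new orthonormal directions.

Let $q$ be one more orthonormal direction, and let $P$ consist of the vectors $q+D(x+e_0)$ for all points $x$ of this set. Then $x_0$ gives $q$ itself, and the projection of $P$ is a scaled translate of the set. Rotating each plane spanned by $e_a$ and its twin direction through $45^\circ$ makes $P$ nonnegative.

*The angular diameter.* For $x\notin\{x_0,x_1,x_2\}$, the vector $x+e_0$ is within $4\sqrt r<0.13$ of $e_0+\mathsf{Convex}(e_1,\dots,e_n)$, and its $e_0$-coordinate is at least $1$. These vectors have norms in $[1,2]$ and pairwise inner products at least $1/2$. The corresponding rays therefore have pairwise cosines at least $(1+D^2/2)/(1+4D^2)\ge1/8$. A pair involving some $x_i$ has cosine at least $1/(\sqrt{10}D)>\gamma$. Hence $1<\arctan D\le\phi_P\le\pi/2-\gamma$.

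*The small approximation.* Let $X$ consist of the $3n+3\le k$ rays other than the decoys. Consider a nonzero conic combination $p$ of $P$, with total coefficient $\Lambda$ on decoys. Its $e_0$-coordinate gives $\|p\|\ge D\Lambda$. Adding $\zeta q$ to a decoy vector yields $(1+\zeta)(q+D(m_T+e_0))$, which lies in $\mathsf{Conic}(X)$. So $p+\zeta\Lambda q\in\mathsf{Conic}(X)$, and the angle from $p$ to this cone is at most
$$\arcsin(\zeta/D)\le2\zeta/D=\varepsilon\le\varepsilon\phi_P.$$

*The run.* We work in the unscaled coordinates. The diameter is still at most $2$, and the decoys are still within $2r$ of the simplex, so Lemma 4.1 applies. The bound (4) holds because $p_T-p_{T'}=(1+\zeta)(m_T-m_{T'})$. Since $\langle m_T+e_0,u_T\rangle\ge1/2$ and $\zeta/2=rw$, in place of (5) we have
$$\langle p_T,u_T\rangle\ge\alpha+r(\sqrt{1-w}+w)>\alpha+r.$$
Also $\langle x_i,u_T\rangle<0$. The proof of Lemma 4.3 thus goes through, and the farthest distance exceeds $r$ until at least $\binom{n-1}2$ decoys have been selected.

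The points $x_0,x_1,x_2$ are within $r$ of one another, so at most one of them is selected during this time. For some $i\in\{1,2\}$, all selected rays are then orthogonal to $e_i^*$. The angle from the ray of $x_i$ to their cone is at least
$$\arctan(Dr/2)\ge\pi Dr/8>\tfrac1{64}\varepsilon^{1/3}\gamma^{-4/3}\phi_P.\qquad∎$$

Theorem 3.6 of Van Buskirk et al. [2017] asserts error $(8\varepsilon^{1/3}+\varepsilon)\phi_P$ with $O(k/\varepsilon^{2/3})$ points, for each constant $\gamma$. Fixing $\gamma=1/250$ and $\varepsilon\le\gamma^4$, and letting $k$ grow, contradicts this, since $\gamma^{-4/3}/64>24$. Their proof passes to a convex instance with a smaller error parameter, whose optimum may be much larger than $k$. Part (i) is a corrected statement. Taking $\gamma=\varepsilon^{1/4}$ in part (ii) also shows that the angular assumption cannot be dropped for this choice of normal: however small $\varepsilon$ is, the error can stay above $\phi_P/64$ for $\Omega(k^2)$ rounds.

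## A Proof of Lemma 3.2

We couple two rounds, each with distribution $\pi$, so that one usually precedes the other.

Represent $t$ as a nondecreasing function $t(\theta)$ of a uniform $\theta\in[0,1)$, and extend this function periodically. Let $W=\kappa Z^2$, where $Z$ is an independent standard Gaussian, and put $t'=t(\theta-W)$.

We have $t'<t$ unless $W>\theta$ or $W\le\pi(t)$. The first event has probability at most $\mathbb EW=\kappa$. Since $\Pr[|Z|\le y]\le y$, the second has probability at most $\mathbb E\sqrt{\pi(t)/\kappa}\le\sqrt{c(\pi)/\kappa}$. The two parts of Observation 2.3 now give
$$\mathbb E\langle p_t-p_{t'},u_t\rangle\ge r\left(1-\kappa-\sqrt{c(\pi)/\kappa}\right).\tag{6}$$

Define an operator on periodic vector-valued functions by $(\mathcal Af)(\theta)=\mathbb E_Wf(\theta-W)$. It multiplies the $n$th Fourier coefficient by
$$\nu_n=\mathbb E\,e^{-2\pi\mathrm in\kappa Z^2}=(1+4\pi\mathrm in\kappa)^{-1/2}.$$
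This number has modulus at most $1$ and argument in $(-\pi/4,\pi/4)$. Hence $|1-\nu_n|^2\le1-\sqrt2|\nu_n|+|\nu_n|^2\le1$. By Parseval's identity, $\|f-\mathcal Af\|_{L^2}\le\|f\|_{L^2}$.

Take $f(\theta)=p_{t(\theta)}-x$. As $f-\mathcal Af$ has mean zero, the left side of (6) equals
$$\int_0^1\big\langle(f-\mathcal Af)(\theta),\,u_{t(\theta)}-v\big\rangle\,d\theta.$$
By Cauchy–Schwarz, this is at most $\sqrt{\mathbb E\|p_t-x\|^2\cdot\mathbb E\|u_t-v\|^2}$. ∎

## B Proof of Lemma 4.6

All named points belong to the copy under consideration, and $K$ is the current hull. The parameters satisfy $0.95h\le y_z\le h$ and
$$R_z^2<2h^2=\beta/2,\qquad R_z^4>h^4/2,\qquad R_{z-1}^2-R_z^2\ge\sigma h=2^{10}h^4.$$
In particular, $\rho_{F,z}$ and $\rho_{E,z}$ both exceed $R_z$. For $ab\in M_z$, let
$$c=\tfrac12(F_{z,i}+E_{z,a}),\qquad v=o_{i,a}-c=y_ze_0+\beta(f_i+e_a+e_b),\qquad\|v\|=R_z.\tag{7}$$
Call a stage *finished* when all its twins and decoys have been selected. We first bound the distance from each kind of point to $K$.

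**Lemma B.1 (Decoys).** *Suppose no anchor and no twin of a stage after $z$ has been selected. Then every unselected decoy of stage $z$ is at distance greater than $R_z$ from $K$.*

*Proof:* Let the decoy be $p_{i,ab}$, and take inner products with the vector $v$ of (7). Put $L=2\beta-4\beta^2-y_z^2>0$. The decoy has value $L+R_z^2+\mu y_z$. The points that may have been selected have the following values.

- Twins of $F_{z',i'}$ with $z'\le z$, and twins of $E_{z,a'}$, have value at most $L$.
- Twins of $E_{z',a'}$ with $z'<z$ have value at most $2\beta-y_z^2-\sigma y_z\le L$.
- Points of the other copy have value $0<L$.
- Every other decoy has value smaller than that of $p_{i,ab}$ by at least $\beta/2>R_z^2$.

In each case the gap exceeds $R_z^2$. Dividing by $\|v\|$ proves the claim. ∎

**Lemma B.2 (Anchors).** *Let $o$ be an anchor.*

*(a) If stage $z-1$ is finished, then $\mathsf d(o,K)<\rho_{F,z}$.*

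*(b) If in addition all twins of the centers $F_{z,i}$ are selected, then $\mathsf d(o,K)<\rho_{E,z}$.*

*(c) If all twins of stage $z$ are selected, then $\mathsf d(o,K)\le R_z$.*

*Proof:* Let $o=o_{i,a}$. For (a), use (7) at stage $z-1$, and write $R=R_{z-1}$ and $p=p_{i,ab}$. Both $c$ and $p$ lie in $K$. The vector $p-c=v+\mu e_0+\frac12(e_b-e_a)$ has norm at most $1$, and its inner product with $v$ is at least $R^2$. So the point $c+R^2(p-c)\in K$ has squared distance at most $R^2-R^4<\rho_{F,z}^2$ from $o$.

For (b), the point $\frac12(F_{z,i}+E_{z-1,a})\in K$ has squared distance $\big(\frac{y_{z-1}+y_z}2\big)^2+3\beta^2<\rho_{E,z}^2$ from $o$. Part (c) follows from (7). ∎

**Lemma B.3 (Later twins).** *Every twin of a stage after $z$ is at distance less than $R_z$ from a center of stage $\max(1,z-1)$.*

*Proof:* Let its stage be $z+d$, with $d\ge1$, and compare it with the center of the same kind and index. The squared difference of their $e_0$-coordinates is at most
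$$(d+1)^2\sigma^2\le2d\sigma\cdot n\sigma\le d\sigma h/10.$$
For an $F$-twin, the squared distance is at most
$$R_z^2-(d-1)\sigma h-h^4/2+(d+1)^2\sigma^2.$$
This is less than $R_z^2$, using $4\sigma^2<h^4/2$ when $d=1$ and the preceding bound when $d\ge2$. For an $E$-twin, the change of matching contributes $8\beta^2=\sigma h/8$. Its squared distance is therefore at most
$$R_z^2-d\sigma h/2+d\sigma h/10+\sigma h/8<R_z^2.\qquad∎$$

We now complete the proof. By (7) and Lemma B.3 with $z=1$, all points other than the twins of stage $1$ are within $2h$ of the hull of the centers of stage $1$. Apply Lemma 4.1 to these centers in both copies, which is possible as $36h>24h+4h^2$. It shows that, apart from the starting point, the twins of stage $1$ are selected first.

From then on, let $z$ be the first unfinished stage. We show inductively that no anchor and no twin of a later stage has been selected. There are three cases.

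1. An $F$-twin of stage $z$ is unselected. Then $z\ge2$, and by (3) this twin is at distance at least $\rho_{F,z}$ from $K$.
2. All $F$-twins of stage $z$ are selected, but some $E$-twin is not. Then $z\ge2$, and this twin is at distance at least $\rho_{E,z}$ from $K$.
3. All twins of stage $z$ are selected. Then some decoy of stage $z$ is not, and by Lemma B.1 it is at distance greater than $R_z$ from $K$.

In each case the point exhibited is farther than every anchor, by the corresponding part of Lemma B.2. Its distance also exceeds $R_z$, so by Lemma B.3 it is farther than every later twin. The next selection therefore preserves the invariant, and the farthest distance exceeds $R_z>h/2$ until every stage is finished. ∎
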